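\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathrsfs}
\usepackage{algorithm,algpseudocode}
\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\arabic{section}.\arabic{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\JP}{J_{\mathcal{P}_I}}
\newcommand{\JD}{J_{\mathcal{D}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A short proof of strong duality for the mean-field stochastic
LQR problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal-dual policy learning rests on the fact that a nonconvex static
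form of the LQR problem has no duality gap. For the discrete-time
mean-field stochastic LQR (MF-SLQR) problem, Jiang, Wang, Zhang, Ho and
Wu deduced this fact from the existence of a stabilizing solution to
coupled Riccati equations. This article gives a short direct proof.
The multiplier is the limit of a value iteration in which only half of
each step is taken. Halving the step preserves a strict Lyapunov
inequality, so every iterate supplies a stabilizing gain and a bound on
its cost, and one monotone limit closes the gap. Neither Riccati theory
nor a convex duality theorem is used. The proof needs only mean-square
stabilizability and positive semidefinite weights, which is less than
the original theorem assumes. For positive definite control weights and
an exactly detectable system, we also recover the optimal $Q$-function
and the convergence of the model-based primal-dual algorithm. A scalar
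example shows what the half step does.
\end{abstract}

\begin{IEEEkeywords}
Mean-field system; stochastic LQR; strong duality; value iteration;
Lyapunov inequality.
\end{IEEEkeywords}

\section{Introduction}
Since the work of Kalman \cite{kalman}, the linear quadratic regulator
(LQR) has been solved through Riccati equations. When the dynamics
contain multiplicative noise and the expectations of the state and the
input, one obtains the mean-field stochastic LQR (MF-SLQR) problem and
two coupled generalized algebraic Riccati equations (GAREs). In discrete
time, Ni, Elliott and Li \cite{ni} studied their minimal, maximal and
stabilizing solutions. Zhang, Qi and Fu \cite{zqf} related their
solvability to stabilizability under exact detectability.

Reinforcement learning has prompted a second point of view. Lee and Hu
\cite{leehu} wrote the LQR problem as a nonconvex program in the gain
and a second-moment matrix, proved strong duality, and interpreted the
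multiplier as the $Q$-function. Their framework was carried over to
additive noise in \cite{li}, to multiplicative noise in \cite{jz}, and
to the MF-SLQR problem by Jiang, Wang, Zhang, Ho and Wu \cite{source}.
Our subject is the strong duality theorem of the last paper
\cite[Theorem 3.1]{source}.

In this line of work the multiplier comes from the stabilizing Riccati
solution. The proof in \cite{source} imports the existence of that
solution, shows that two primal problems are equivalent to the control
problem, and evaluates the dual function at the optimizer of the second
one. Most of the difficulty lies in the imported theorem. Another route
passes through a semidefinite program and its duality theory, as in
Coppens and Patrinos \cite{cp} for multiplicative noise. Watanabe and
Zheng \cite{wz} combine this route with Riccati theory and a rank
argument for deterministic continuous-time systems.

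We construct the multiplier directly, from familiar ingredients.
Averaging a map with the identity goes back to Mann \cite{mann} and
Krasnosel'skii \cite{kras}, and value iteration with a relaxation factor
is well known; see, e.g., \cite{ha}. Decreasing Riccati or value iterates
serve as Lyapunov functions in Bitmead et al. \cite{bitmead} and Heydari
\cite{heydari}. Value iteration on $Q$-function matrices is studied by
Lee \cite{leecone}. What we add is the observation that averaging
preserves a \emph{strict} Bellman inequality and that this is enough for
strong duality. We are not aware of an earlier duality proof along these
lines. The contributions are the following.
\begin{itemize}
\item We prove the theorem of \cite{source} by one induction and one
monotone limit (Appendix B). The tools are completion of squares and
elementary Lyapunov facts, which are proved in Appendix A.
\item The proof assumes only stabilizability and positive semidefinite
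weights. Detectability, positive definite control weights and
nonsingular initial moments are not needed. The dual supremum is
attained even when the primal infimum is not.
\item With positive definite control weights and exact detectability,
the stabilizing solution of the GAREs and the convergence theorem
\cite[Theorem 4.1]{source} follow afterwards by standard arguments.
\end{itemize}
Section 2 describes the control problem, and Section 3 treats strong
duality. Section 4 contains the consequences for controller design,
Section 5 an example, and Section 6 the conclusion.

Notation: $\mathcal{R}^{p\times q}$: real $p\times q$ matrices;
$M'$: the transpose of $M$;
$\mathscr{S}_p$ ($\mathscr{S}_p^+$): symmetric (positive semidefinite)
$p\times p$ matrices;
$X\leq Y$ ($X<Y$): $Y-X$ is positive semidefinite (definite);
$\ip{X}{Y}=Tr(XY)$;
$\mathscr{B}$: the matrices in $\mathscr{S}_{2n+2m}$ that are block
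diagonal with two blocks of size $n+m$;
$\rho$: the spectral radius; $\id$: the identity operator;
$\E$: expectation; $\mathbb{N}=\{0,1,2,\ldots\}$.

\section{Problem formulation and preliminaries}
\subsection{Preliminaries}
Consider the system
\begin{align}
x_{k+1}={}&A_1x_k+\bar A_1\E x_k+B_1u_k+\bar B_1\E u_k\nonumber\\
&+(A_2x_k+\bar A_2\E x_k+B_2u_k+\bar B_2\E u_k)w_k\label{sys}
\end{align}
with state $x_k\in\mathcal{R}^n$ and input $u_k\in\mathcal{R}^m$. The
scalar noises $w_k$ are independent, with mean $0$ and variance $1$. An
initial state $x_0=z$ is any square-integrable random vector independent
of the noise. With $v_k=[x_k'\ u_k']'$, the cost is
\begin{equation*}
J(z;u)=\sum_{k=0}^\infty
\big\{\E[v_k'\Lambda v_k]+(\E v_k)'\bar\Lambda\,\E v_k\big\},
\end{equation*}
where $\Lambda=\diag(Q,R)$ and $\bar\Lambda=\diag(\bar Q,\bar R)$.
A \emph{gain} is a pair $K=(F,\bar F)$ of matrices in
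$\mathcal{R}^{m\times n}$, acting by $u_k=Fx_k+\bar F\E x_k$.

A hat denotes the sum of a matrix and its barred partner, as in
$\hat A_1=A_1+\bar A_1$ and $\hat F=F+\bar F$. Put $H_j=[A_j\ B_j]$,
$\hat H_j=[\hat A_j\ \hat B_j]$, $W=\diag(\hat\Lambda,\Lambda)$, and
\begin{gather*}
C_1=\begin{bmatrix}\hat H_1&0\\0&H_1\end{bmatrix},\
C_2=\begin{bmatrix}0&0\\0&H_2\end{bmatrix},\
C_3=\begin{bmatrix}0&0\\\hat H_2&0\end{bmatrix},\\
\Gamma_K=\diag\left(\begin{bmatrix}I_n\\\hat F\end{bmatrix},
\begin{bmatrix}I_n\\F\end{bmatrix}\right).
\end{gather*}
Let $\mathbb{X}_k$ stack $\E x_k$ and $x_k-\E x_k$, and let
$\mathbb{V}_k$ stack $\E v_k$ and $v_k-\E v_k$. The cost at time $k$ is
then $\E[\mathbb{V}_k'W\mathbb{V}_k]$, and the closed loop is
\begin{equation}\label{loop}
\mathbb{V}_k=\Gamma_K\mathbb{X}_k,\quad
\mathbb{X}_{k+1}=C_1\mathbb{V}_k+(C_2+C_3)\mathbb{V}_kw_k.
\end{equation}

\begin{definition}
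The closed loop is asymptotically mean-square stable (ASMS) if
$\E\|x_k\|^2\to0$ for every initial state. System \eqref{sys} is
stabilizable if some gain makes it ASMS. The set $\mathcal{F}$ of
stabilizing gains consists of those $K$ for which the operator
\begin{equation}\label{stateop}
P\longmapsto\sum_{j=1}^3(C_j\Gamma_K)'P(C_j\Gamma_K)
\end{equation}
on $\mathscr{S}_{2n}$ has spectral radius less than one.
\end{definition}

These are the notions of \cite{source}, up to a misprinted subscript in
its version of \eqref{stateop}. Lemma \ref{lyap} confirms that
$K\in\mathcal{F}$ exactly when the closed loop is ASMS.

\subsection{Problem Formulation}
Fix initial states $z_1,\ldots,z_r$, and set
\begin{gather*}
Z_1=\sum_{l=1}^r\E[z_lz_l'],\qquad Z_2=\sum_{l=1}^r\E z_l(\E z_l)',\\
Z=\diag(Z_2,Z_1-Z_2).
\end{gather*}
Since $Z_1-Z_2$ is a sum of covariances, $Z\geq0$. Conversely, any two
positive semidefinite blocks $\sum_la_la_l'$ and $\sum_lb_lb_l'$ arise
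in this way: take $z_l=a_l+\xi b_l$, where $\xi$ is a fair random sign
independent of the noise.

{\bf Problem 1} (MF-SLQR Problem). Minimize over $K\in\mathcal{F}$ the
total closed-loop cost $\hat J(K)=\sum_{l=1}^rJ(z_l;u)$.

\begin{assumption}\label{asm}
\mbox{}
\begin{itemize}
\item $Q,\hat Q,R,\hat R\geq0$, that is, $W\geq0$;
\item system \eqref{sys} is stabilizable.
\end{itemize}
\end{assumption}

\begin{remark}
In \cite{source} it is further assumed that $R,\hat R>0$, that $Z>0$,
and that the system is exactly observable or exactly detectable.
Section 3 uses none of these conditions.
\end{remark}

\section{Primal-Dual Reformulation}
\subsection{Primal-Dual Problem}
Let $\mathscr{A}_j^K=\Gamma_KC_j$. On $\mathscr{S}_{2n+2m}$ define the
generalized Lyapunov operator, its adjoint, and the Bellman operator:
\begin{align*}
\D_K(X)&=\textstyle\sum_{j=1}^3(\mathscr{A}_j^K)'X\mathscr{A}_j^K,\\
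\D_K^*(S)&=\textstyle\sum_{j=1}^3\mathscr{A}_j^KS(\mathscr{A}_j^K)',\\
\T_K(X)&=W+\D_K(X).
\end{align*}
All three preserve the order $\leq$. They also map $\mathscr{B}$ into
itself, because $\Gamma_K$ and each $C_j$ have at most one nonzero block
in every block row and block column.

The moment matrix $M_k=\sum_l\E[\mathbb{V}_k\mathbb{V}_k']$, summed over
the $r$ trajectories, lies in $\mathscr{B}$. Hence $C_2M_kC_3'=0$, and
\eqref{loop} gives
\begin{equation}\label{moments}
M_0=\Gamma_KZ\Gamma_K',\qquad M_{k+1}=\D_K^*(M_k).
\end{equation}
We use the following standard facts.

\begin{lemma}\label{lyap}
Let $K$ be a gain.
\begin{enumerate}
\item If $X>0$ and $\D_K(X)<X$, then $K\in\mathcal{F}$.
\item If $K\in\mathcal{F}$, then $\id-\D_K$ and $\id-\D_K^*$ have
inverses that preserve $\mathscr{S}_{2n+2m}^+$ and $\mathscr{B}$.
\item $K\in\mathcal{F}$ iff the closed loop is ASMS.
\end{enumerate}
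\end{lemma}
\textit{Proof:} See Appendix A.

The next two problems are Problems 2 and 4 of \cite{source}, where
$\Gamma_K=[\mathbb{F}_1\ \mathbb{F}_2]$ and our $S$ and $X$ are written
$\tilde{\mathbb{S}}$ and $\tilde{\mathfrak{X}}$.

{\bf Problem 2} (Primal Problem). Find
\begin{align}
&\JP=\inf_{K\in\mathcal{F},\ S\in\mathscr{S}_{2n+2m}}\ip{W}{S}\nonumber\\
&\text{s.t.}\quad\D_K^*(S)+\Gamma_KZ\Gamma_K'=S.\label{gle}
\end{align}

For each $K\in\mathcal{F}$, equation \eqref{gle} has exactly one
solution $S_K$, and $S_K\geq0$, by Lemma \ref{lyap}. Summing
\eqref{moments} shows that $S_K=\sum_kM_k$. Thus
$\ip{W}{S_K}=\hat J(K)$, and Problem 2 restates Problem 1.

{\bf Problem 3} (Dual Problem). Find
\begin{equation*}
\JD=\sup_{X\in\mathscr{S}_{2n+2m}}d(X),\quad
d(X)=\inf_{K\in\mathcal{F},\,S\geq0}L(X,K,S),
\end{equation*}
where the Lagrangian is
\begin{align}
L(X,K,S)&=\ip{W}{S}+\ip{\D_K^*(S)+\Gamma_KZ\Gamma_K'-S}{X}\nonumber\\
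&=\ip{Z}{\Gamma_K'X\Gamma_K}+\ip{S}{\T_K(X)-X}.\label{lag}
\end{align}

The first expression shows that, for every $X$,
\begin{equation}\label{feas}
L(X,K,S_K)=\hat J(K),\qquad K\in\mathcal{F}.
\end{equation}
Since $S_K\geq0$, this gives the weak duality $\JD\leq\JP$.

\subsection{Strong Duality}
Let $X=\diag(\bar{\mathfrak{X}},\mathfrak{X})\in\mathscr{B}$, and
partition both blocks according to $n+m$. If
$\bar{\mathfrak{X}}^{22}>0$ and $\mathfrak{X}^{22}>0$, as is the case
when $X>0$, the \emph{greedy gain} $g(X)=(F_X,\bar F_X)$ is defined by
\begin{equation}\label{greedy}
F_X=-(\mathfrak{X}^{22})^{-1}(\mathfrak{X}^{12})',\quad
\hat F_X=-(\bar{\mathfrak{X}}^{22})^{-1}(\bar{\mathfrak{X}}^{12})'.
\end{equation}

\begin{lemma}\label{square}
For such $X$, let $G=g(X)$. Every gain $K$ satisfies
$\Gamma_G'X\Gamma_G\leq\Gamma_K'X\Gamma_K$, with equality only if $K=G$.
Consequently, for all $S\geq0$,
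\begin{equation*}
\T_G(X)\leq\T_K(X),\qquad L(X,G,S)\leq L(X,K,S).
\end{equation*}
\end{lemma}
\textit{Proof:} See Appendix A.

Algorithm \ref{alg} produces the multiplier.

\begin{algorithm}
\caption{Half-Step Value Iteration}\label{alg}
\begin{algorithmic}[1]
\State {\bf Initialization:} Take any $K_s\in\mathcal{F}$, and let $X_0$
solve $X_0=\T_{K_s}(X_0)+I$.
\For{$i=0,1,2,\ldots$}
\State {\bf Primal Update:} $K_i=g(X_i)$.
\State {\bf Dual Update:} $X_{i+1}=\frac12\big[X_i+\T_{K_i}(X_i)\big]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
(Strong Duality) Under Assumption \ref{asm},
\begin{equation*}
\JD=\JP.
\end{equation*}
Moreover, Algorithm \ref{alg} is well defined, the matrices $X_i$
decrease to a limit $X^*$ with $d(X^*)=\JD$, and the gains $K_i$ are
stabilizing with $\hat J(K_i)\to\JP$.
\end{theorem}
\textit{Proof:} See Appendix B.

\begin{remark}
The proof maintains $\T_{K_i}(X_i)<X_i$. A full step
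$X_{i+1}=\T_{K_i}(X_i)$ would keep only the weak inequality, which does
not by itself imply stability. This is the point at which one usually
invokes detectability, or perturbs the cost and later removes the
perturbation, as in \cite{bertsekas}. The midpoint lies strictly between
$\T_{K_i}(X_i)$ and $X_i$, so strictness survives each step. It may be
lost in the limit. This does no harm, because the proof never needs a
limit of the gains.
\end{remark}

\section{Primal-Dual MF-SLQR Design}
Theorem \ref{main} does not depend on this section. Here we restore the
remaining hypotheses of \cite{source} and show that $X^*$ is the
multiplier found there.

\begin{assumption}\label{det}
\mbox{}
\begin{itemize}
\item $R>0$ and $\hat R>0$;
\item if a trajectory of \eqref{sys} has $u_k=0$ and
$\diag(\hat Q,Q)^{1/2}\mathbb{X}_k=0$ a.s. for all $k\in\mathbb{N}$,
then $\E\|x_k\|^2\to0$.
\end{itemize}
\end{assumption}

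The second item holds under either exact observability or exact
detectability, as defined in \cite{source}. It allows weak inequalities
to certify stability, by an eigenvector argument of the stochastic PBH
type \cite{zc}.

\begin{lemma}\label{pbh}
Under Assumptions \ref{asm} and \ref{det}, if $X\geq0$ and
$\T_K(X)\leq X$, then $K\in\mathcal{F}$.
\end{lemma}
\textit{Proof:} See Appendix C.

Since $R,\hat R>0$, the map $g$ is defined and continuous on
$\mathscr{B}_W=\{X\in\mathscr{B}:X\geq W\}$. Consider the Bellman
equation
\begin{equation}\label{bell}
X=\T_{g(X)}(X),\qquad X\in\mathscr{B}_W.
\end{equation}
We have $\Gamma_{g(X)}'X\Gamma_{g(X)}=\diag(\bar P,P)$, where
\begin{equation}\label{schur}
P=\mathfrak{X}^{11}
-\mathfrak{X}^{12}(\mathfrak{X}^{22})^{-1}(\mathfrak{X}^{12})'\geq0
\end{equation}
and $\bar P\geq0$ is formed likewise from $\bar{\mathfrak{X}}$. Thus
\eqref{bell} reads
\begin{equation}\label{qfun}
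\begin{aligned}
\mathfrak{X}&=\Lambda+H_1'PH_1+H_2'PH_2,\\
\bar{\mathfrak{X}}&=\hat\Lambda+\hat H_1'\bar P\hat H_1
+\hat H_2'P\hat H_2.
\end{aligned}
\end{equation}
Substituting \eqref{qfun} into \eqref{schur} and its barred version gives
the GAREs \cite[(11)--(12)]{source}. Solutions of \eqref{bell} therefore
correspond to positive semidefinite solutions of the GAREs, and
\eqref{qfun} gives the $Q$-function matrices \cite[(19)--(20)]{source}.

The model-based primal-dual algorithm \cite[Algorithm 2]{source} is a
form of Hewer's policy iteration \cite{hewer}. From $G_0\in\mathcal{F}$
it computes $Y_i$ and $G_{i+1}$ by
\begin{equation}\label{pd}
Y_i=\T_{G_i}(Y_i),\qquad G_{i+1}=g(Y_i).
\end{equation}
The minus signs in \eqref{greedy} are missing from the algorithm as
printed, but appear in \cite[(17)--(18)]{source}.

\begin{theorem}\label{design}
Let Assumptions \ref{asm} and \ref{det} hold.
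\begin{enumerate}
\item $X^*$ is the unique solution of \eqref{bell}. The gain
$K^*=g(X^*)$ is stabilizing and solves Problem 1. It is the only
solution if $Z>0$.
\item For every $G_0\in\mathcal{F}$, the gains in \eqref{pd} are
stabilizing, $Y_i$ decreases to $X^*$, and $G_i\to K^*$.
\end{enumerate}
\end{theorem}
\textit{Proof:} See Appendix D.

\section{Example}
Let $n=m=1$, $A_1=B_1=R=1$ and $Z=I_2$, and let all other system and
weight matrices vanish. Then $K\in\mathcal{F}$ iff
$F,\hat F\in(-2,0)$, and
\begin{equation*}
\hat J(K)=\frac{-F}{2+F}+\frac{-\hat F}{2+\hat F}.
\end{equation*}
The infimum $\JP=0$ is not attained. The GAREs have only the zero
solution, whose gain is not stabilizing, so a proof that starts from a
stabilizing solution cannot apply. Theorem \ref{main} does apply and
gives $\JD=0$.

Start Algorithm \ref{alg} from $K_s=(-1,0)$. The two diagonal blocks of
each iterate coincide, and we display one of them:
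\begin{equation*}
X_0=\begin{bmatrix}4&3\\3&5\end{bmatrix},\qquad
Y:=\T_{K_0}(X_0)=\frac15\begin{bmatrix}11&11\\11&16\end{bmatrix}.
\end{equation*}
With $e=[1\ 1]'$, the full step $Y$ and the half step $X_1=(X_0+Y)/2$
leave the residuals
\begin{align*}
Y-\T_{g(Y)}(Y)&=\tfrac{121}{80}\,ee',\\
X_1-\T_{K_1}(X_1)&=\tfrac12I+\tfrac{471}{410}\,ee'.
\end{align*}
The first is singular, whereas the second is positive definite.

\section{Conclusion}
For a stabilizable system with positive semidefinite weights, strong
duality of the MF-SLQR problem follows from a strict Bellman inequality
that survives a half step of value iteration. Detectability and positive
definite control weights are used only afterwards, to obtain an optimal
stabilizing gain and the convergence of policy iteration.

\section*{Appendix A}
\textit{Proof of Lemma \ref{lyap}.}
The operators \eqref{stateop} and $\D_K$ are the two compositions of
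$P\mapsto\sum_jC_j'PC_j$ and $X\mapsto\Gamma_K'X\Gamma_K$, so they have
the same nonzero eigenvalues. Hence $K\in\mathcal{F}$ iff
$\rho(\D_K)=\rho(\D_K^*)<1$.

If $X>0$, every symmetric matrix lies between $-cX$ and $cX$ for some
$c>0$. So for $\mathcal{E}=\D_K$ or $\D_K^*$, preservation of order gives
\begin{equation}\label{one}
\mathcal{E}^k(X)\to0\text{ for one }X>0
\ \Longrightarrow\ K\in\mathcal{F}.
\end{equation}

1) Choose $\theta\in(0,1)$ with $\D_K(X)\leq\theta X$. Then
$0\leq\D_K^k(X)\leq\theta^kX$, and \eqref{one} applies.

2) The inverses are $\sum_{k\geq0}\D_K^k$ and $\sum_{k\geq0}(\D_K^*)^k$.

3) The closed loop is ASMS iff $M_k\to0$ for all choices of initial
states. By \eqref{moments}, this holds if $K\in\mathcal{F}$. Conversely,
choose initial states with $Z=\sum_jC_jC_j'$. Then
$M_k=(\D_K^*)^{k+1}(I)$, and \eqref{one} applies. \hfill$\square$

\textit{Proof of Lemma \ref{square}.}
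Put $\Delta=F-F_X$ and $\hat\Delta=\hat F-\hat F_X$. Completing the
square in each block gives
\begin{equation*}
\Gamma_K'X\Gamma_K-\Gamma_G'X\Gamma_G
=\diag(\hat\Delta'\bar{\mathfrak{X}}^{22}\hat\Delta,\
\Delta'\mathfrak{X}^{22}\Delta),
\end{equation*}
which is the first claim. The others follow from
$\T_K(X)=W+\sum_jC_j'(\Gamma_K'X\Gamma_K)C_j$ and from \eqref{lag}, since
$Z,S\geq0$. \hfill$\square$

\section*{Appendix B}
\textit{Proof of Theorem \ref{main}.}

\emph{Step 1: the strict inequality persists.} We show by induction that
\begin{equation}\label{inv}
X_i\in\mathscr{B},\qquad X_i>0,\qquad\T_{K_i}(X_i)<X_i.
\end{equation}
By Lemma \ref{lyap}, some $K_s\in\mathcal{F}$ exists, and
$X_0=(\id-\D_{K_s})^{-1}(W+I)$ is positive semidefinite and lies in
$\mathscr{B}$. Hence $X_0=\T_{K_s}(X_0)+I>0$, and Lemma \ref{square} gives
$\T_{K_0}(X_0)\leq\T_{K_s}(X_0)<X_0$.

If \eqref{inv} holds for $i$, the midpoint $X_{i+1}$ lies in
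$\mathscr{B}$ and satisfies
\begin{equation}\label{mid}
0\leq\T_{K_i}(X_i)<X_{i+1}<X_i.
\end{equation}
By Lemma \ref{square} and the monotonicity of $\T_{K_i}$,
\begin{equation*}
\T_{K_{i+1}}(X_{i+1})\leq\T_{K_i}(X_{i+1})\leq\T_{K_i}(X_i)<X_{i+1}.
\end{equation*}
This proves \eqref{inv}. By \eqref{mid}, the sequence $X_i$ is decreasing
and bounded below, so it has a limit $X^*$.

\emph{Step 2: each iterate bounds the cost of a stabilizing gain.}
As $W\geq0$, \eqref{inv} gives $\D_{K_i}(X_i)<X_i$, so
$K_i\in\mathcal{F}$ by Lemma \ref{lyap}. Since $S_{K_i}\geq0$, it follows
from \eqref{feas}, \eqref{lag} and \eqref{inv} that
\begin{equation}\label{bound}
\JP\leq\hat J(K_i)=L(X_i,K_i,S_{K_i})
\leq\ip{Z}{\Gamma_{K_i}'X_i\Gamma_{K_i}}.
\end{equation}

\emph{Step 3: passage to the limit.} Fix any gain $K$ and any $S\geq0$.
Lemma \ref{square}, the dual update and \eqref{bound} yield
\begin{align*}
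L(X_i,K,S)&\geq L(X_i,K_i,S)\\
&=\ip{Z}{\Gamma_{K_i}'X_i\Gamma_{K_i}}+2\ip{S}{X_{i+1}-X_i}\\
&\geq\hat J(K_i)+2\ip{S}{X_{i+1}-X_i}.
\end{align*}
Letting $i\to\infty$ gives $L(X^*,K,S)\geq\limsup_i\hat J(K_i)$. Take the
infimum over $K\in\mathcal{F}$ and $S\geq0$, and use weak duality:
\begin{equation*}
\JP\leq\limsup_{i\to\infty}\hat J(K_i)\leq d(X^*)\leq\JD\leq\JP.
\end{equation*}
All these quantities are therefore equal. Since $\hat J(K_i)\geq\JP$ for
every $i$, also $\hat J(K_i)\to\JP$. \hfill$\square$

\section*{Appendix C}
\textit{Proof of Lemma \ref{pbh}.}
We use the Perron--Frobenius theorem for cones
\cite[Ch.~1, Theorem 3.2]{bp}: if a linear map of a finite-dimensional
real space preserves a closed, convex, pointed cone with nonempty
interior, then its spectral radius is an eigenvalue with an eigenvector
in the cone.

Apply it to the restriction of $\D_K^*$ to $\mathscr{B}$, whose spectral
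radius we call $\lambda$. There is a nonzero $S\in\mathscr{B}$ with
$S\geq0$ and $\D_K^*(S)=\lambda S$. If $\lambda<1$, then
$(\D_K^*)^k(I)\to0$, and $K\in\mathcal{F}$ by \eqref{one}.

Suppose that $\lambda\geq1$. Then
\begin{equation*}
0\leq\ip{W}{S}\leq\ip{X-\D_K(X)}{S}=(1-\lambda)\ip{X}{S}\leq0.
\end{equation*}
Choose initial states whose matrix $Z$ is
$\lambda^{-1}\sum_jC_jSC_j'$, which is block diagonal and positive
semidefinite. By \eqref{moments}, their moments are $M_k=\lambda^kS$, so
$\ip{W}{M_k}=0$ for all $k$. Because $R,\hat R>0$, each of these
trajectories has $u_k=0$ and $\diag(\hat Q,Q)^{1/2}\mathbb{X}_k=0$ a.s.
Assumption \ref{det} then forces $M_k\to0$, which contradicts
$M_k=\lambda^kS$. \hfill$\square$

\section*{Appendix D}
\textit{Proof of Theorem \ref{design}.}

1) By \eqref{inv}, $X_i\geq W$, so $X^*\in\mathscr{B}_W$. Taking limits
in the dual update shows that $X^*$ solves \eqref{bell}. By Lemma
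\ref{pbh}, the greedy gain of any solution of \eqref{bell} is
stabilizing. If $X$ and $Y$ are two solutions and $G=g(Y)$, then Lemma
\ref{square} gives
\begin{equation*}
(\id-\D_G)(Y-X)=\T_G(X)-X\geq0.
\end{equation*}
Hence $Y\geq X$ by Lemma \ref{lyap}, and $Y=X$ by symmetry.

For $K\in\mathcal{F}$ we have $\T_K(X^*)\geq X^*$. So \eqref{feas},
\eqref{lag} and Lemma \ref{square} give
\begin{equation*}
\hat J(K)\geq\ip{Z}{\Gamma_K'X^*\Gamma_K}
\geq\ip{Z}{\Gamma_{K^*}'X^*\Gamma_{K^*}}=\hat J(K^*).
\end{equation*}
The second inequality is strict if $Z>0$ and $K\neq K^*$.

2) If $G_i\in\mathcal{F}$, then $Y_i=(\id-\D_{G_i})^{-1}(W)$ lies in
$\mathscr{B}_W$, and $\T_{G_{i+1}}(Y_i)\leq\T_{G_i}(Y_i)=Y_i$. Thus
$G_{i+1}\in\mathcal{F}$ by Lemma \ref{pbh}, and
\begin{equation*}
(\id-\D_{G_{i+1}})(Y_i-Y_{i+1})=Y_i-\T_{G_{i+1}}(Y_i)\geq0.
\end{equation*}
By Lemma \ref{lyap}, $Y_i$ decreases, and so it has a limit in
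$\mathscr{B}_W$. Since $Y_{i+1}=\T_{g(Y_i)}(Y_{i+1})$, the limit solves
\eqref{bell} and therefore equals $X^*$. Finally,
$G_{i+1}=g(Y_i)\to K^*$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{kalman} R. E. Kalman, ``Contributions to the theory of optimal
control,'' \emph{Bol. Soc. Mat. Mexicana}, vol. 5, pp. 102--119, 1960.

\bibitem{ni} Y.-H. Ni, R. Elliott, and X. Li, ``Discrete-time mean-field
stochastic linear-quadratic optimal control problems, II: Infinite
horizon case,'' \emph{Automatica}, vol. 57, 2015.

\bibitem{zqf} H. Zhang, Q. Qi, and M. Fu, ``Optimal stabilization control
for discrete-time mean-field stochastic systems,'' \emph{IEEE Trans.
Autom. Control}, vol. 64, 2019.

\bibitem{leehu} D. Lee and J. Hu, ``Primal-dual Q-learning framework for
LQR design,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.

\bibitem{li} M. Li, J. Qin, W. X. Zheng, Y. Wang, and Y. Kang,
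``Model-free design of stochastic LQR controller from reinforcement
learning and primal-dual optimization perspective,'' arXiv:2103.09407,
2021.

\bibitem{jz} X. Jiang and W. Zhang, ``Learning-based primal-dual optimal
control of discrete-time stochastic systems with multiplicative noise,''
arXiv:2506.02613, 2025.

\bibitem{source} X. Jiang, D. Wang, W. Zhang, D. W. C. Ho, and Y. Wu,
``Primal-dual policy learning for mean-field stochastic LQR problem,''
arXiv:2512.08205, 2025.

\bibitem{cp} P. Coppens and P. Patrinos, ``Provably stable learning
control of linear dynamics with multiplicative noise,''
arXiv:2207.06062, 2022.

\bibitem{wz} Y. Watanabe and Y. Zheng, ``Revisiting strong duality,
hidden convexity, and gradient dominance in the linear quadratic
regulator,'' arXiv:2503.10964, 2025.

\bibitem{mann} W. R. Mann, ``Mean value methods in iteration,''
\emph{Proc. Amer. Math. Soc.}, vol. 4, pp. 506--510, 1953.

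\bibitem{kras} M. A. Krasnosel'skii, ``Two remarks on the method of
successive approximations,'' \emph{Uspekhi Mat. Nauk}, vol. 10,
pp. 123--127, 1955.

\bibitem{ha} M. Ha, D. Wang, and D. Liu, ``A novel value iteration scheme
with adjustable convergence rate,'' \emph{IEEE Trans. Neural Netw.
Learn. Syst.}, vol. 34, 2023.

\bibitem{bitmead} R. R. Bitmead, M. R. Gevers, I. R. Petersen, and
R. J. Kaye, ``Monotonicity and stabilizability properties of solutions of
the Riccati difference equation: Propositions, lemmas, theorems,
fallacious conjectures and counterexamples,'' \emph{Syst. Control
Lett.}, vol. 5, pp. 309--315, 1985.

\bibitem{heydari} A. Heydari, ``Stabilizing value iteration with and
without approximation errors,'' arXiv:1412.5675, 2014.

\bibitem{leecone} D. Lee, ``Convergence of dynamic programming on the
semidefinite cone,'' arXiv:2106.09391, 2021.

\bibitem{bertsekas} D. P. Bertsekas, ``Stable optimal control and
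semicontractive dynamic programming,'' arXiv:1712.06659, 2017.

\bibitem{zc} W. Zhang and B.-S. Chen, ``On stabilizability and exact
observability of stochastic systems with their applications,''
\emph{Automatica}, vol. 40, pp. 87--94, 2004.

\bibitem{hewer} G. Hewer, ``An iterative technique for the computation of
the steady state gains for the discrete optimal regulator,'' \emph{IEEE
Trans. Autom. Control}, vol. 16, pp. 382--384, 1971.

\bibitem{bp} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in
the Mathematical Sciences}. Philadelphia, PA: SIAM, 1994.
\end{thebibliography}
\end{document}
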